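# The Lifetime Value of Plausible Deniability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver who acts on a secret message has plausible deniability if some utility function explains her action by public information alone. If she acts repeatedly, one utility function must explain her whole record. This paper asks what secret communication is then worth, when states are i.i.d., nobody sees the future, and the explanation must make each action uniquely optimal. For every baseline information structure, the total gain over $T$ periods is $O(\ln T)$. For smooth baselines with either monotone likelihood ratios or a full-dimensional set of posteriors, and under regularity conditions on preferences, the gain is asymptotic to a positive constant times $\ln T$. The same law holds, with an explicit constant, if the record of baseline messages and actions must be statistically indistinguishable from that of an uninformed receiver. In the monotone case we solve the deniability problem up to a bounded error: the receiver ignores her tips for $\sqrt T$ periods and then decides close cases by a logit rule.

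## 1 Introduction

A person who acts on a tip may have to explain herself. Her best defense is that she would have done the same without it. Cheng, Kim and Tam (2026), henceforth CKT, formalize this defense. A sender informs a receiver through a message that is *secret*, meaning independent of the state. Her action is *plausibly deniable* if some admissible utility function makes it optimal given a public baseline message alone. CKT show that deniability restricts a single communication only after baseline messages whose likelihood is monotone in the state. After any other message, every action can be explained.

An explanation, however, is also a commitment. CKT's leading example is an investor who attributes a sale to a standing policy of selling below \$60. If she later holds at \$58 in otherwise identical circumstances, that explanation is lost. Traders, managers and compliance officers all leave records, and each entry narrows the set of preferences they can claim. CKT discuss repeated observation and explain how a changing codebook protects the messages. The record of actions stays exposed under any codebook.

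This paper studies how much information can be used behind one persistent *cover story*. The receiver faces $T$ independent copies of the decision problem, and a single utility function must explain all her actions. We also study a stronger requirement, *undetectability*: her record must have exactly the distribution generated by some population of uninformed receivers.

We first show that the lifetime gain from deniable communication is at most logarithmic in $T$, whatever the baseline (Theorem 1). With finitely many baseline messages and no ties, the gain tends to zero (Proposition 1). With a continuum of messages, close cases keep arriving, and the record never settles all of them.

Our main result gives the exact asymptotics for two classes of smooth baselines (Theorem 2). In an *ordered* baseline, messages are ranked by likelihood ratios. In a *rich* baseline, posteriors fill the simplex. Under regularity conditions on preferences, the values of deniable and of undetectable communication are asymptotic to
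$$
\frac12\Big(\sum_j\kappa_j\Big)\ln T\qquad\text{and}\qquad\frac12\Big(\sum_j\gamma_j\Big)\ln T ,
$$
where $j$ ranges over pairs of adjacent actions. Each constant is comparable to the stake between the two actions times the number of parameters that locate the boundary between them. That number is one for an ordered baseline, and one less than the number of states for a rich one.

For ordered baselines the solution is explicit (Theorem 3). Let $R$ be the payoff difference between two adjacent actions at the belief that makes the receiver indifferent. Then $\kappa$ solves $\mathbb E\ln(1+e^{R/\kappa})=1$, and $\gamma$ is half the Gini mean difference of $R$. The receiver first waits $\sqrt T$ periods. She then weighs each tip against the cover stories that acting on it would destroy, and this produces logit choice probabilities.

Section 2 presents the model. Section 3 gives the general bound, and Section 4 the exact laws. Section 5 discusses the assumptions, and Section 6 concludes. Proofs are collected in the appendix.

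### 1.1 Related Literature

The closest paper is CKT, from which we take the stage problem, the class of preferences, and the two constraints. Cavounidis, Furlan and Georgiadis-Harris (2025) characterize what a single secret message can convey, extending Shannon (1949). Other notions of deniability appear in Chassang and Padró i Miquel (2019), Antic, Chakraborty and Harbaugh (2025), and Richter and Kusner (2026). To our knowledge, the value of information under one persistent rationalizing utility has not been studied.

Our tools come largely from learning theory, which Beigman and Vohra (2006) connect to revealed preference. Theorem 1 reduces the receiver's gain to an observer's prediction errors and then applies the entropy bound of Haussler, Kearns and Schapire (1994). Gossner (2011) uses entropy in a similar way for reputations. Opper and Haussler (1991) and Amari (1993) derive learning curves proportional to dimension over time. Poisson limits, and the optimality of flat-prior Bayes rules in them, are familiar from nonregular estimation (Ibragimov and Has'minskii, 1981; Hirano and Porter, 2003). In those learning problems the rule to be learned is fixed in advance. Here an informed agent chooses it as she goes and pays for its distance from her true preferences.

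Undetectability resembles the inconspicuous trading of Kyle (1985) and Back (1992), and the credibility constraint of Lin and Liu (2024). Our undetectable strategy couples the action with the state while preserving the distribution the observer expects. This idea appears in De Meyer (2010) and in posterior matching (Shayevitz and Feder, 2011). Our logit rule recalls Matějka and McKay (2015), although information is free here.

## 2 The Model

A sender (he) and a receiver (she) interact for $T$ periods in front of an observer.

### 2.1 Setup

The state space $\Omega$ is ordered and has $n\ge2$ elements. The prior $\mu$ has full support. The baseline structure $f:\Omega\to\Delta(X)$ generates a public message in a standard Borel space $X$, and $\eta_x$ denotes the posterior after $x$. The pairs $(\omega_t,x_t)$ are i.i.d.

The actions are $A=\{0,\dots,J\}$, with $J\geq 1$. As in CKT, the receiver's utility $u$ is private but is known to lie in a class $\mathcal U$. This class consists of the utilities for which a given default action is uniquely optimal under $\mu$ and single crossing holds: for $a'>a$ and $\omega'>\omega$,
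$$
u(a',\omega)\ge(>)\,u(a,\omega)\ \Longrightarrow\ u(a',\omega')\ge(>)\,u(a,\omega').
$$
Her utility is the same in all periods. Write $\bar u(a,x)=\sum_\omega\eta_x(\omega)u(a,\omega)$.

In period $t$ the sender observes $(\omega_t,x_t)$ and sends $y_t$. The receiver observes $(x_t,y_t)$ and chooses $a_t$. Both recall the past and may randomize. A *protocol* specifies the behavior of both. It induces a *strategy*, by which we mean a process in which $a_t$ depends only on $(\omega_i,x_i)_{i\le t}$ and on independent randomization. The *record* is $(x_t,a_t)_{t\le T}$.

### 2.2 Secrecy, Plausible Deniability and Undetectability

A protocol is **secret** if $(y_t)_{t\le T}$ is independent of $(\omega_t)_{t\le T}$.

**Definition 1.** A utility $\tilde u\in\mathcal U$ is a **cover story** for a record if, for every $t$, the action $a_t$ is uniquely optimal for $\tilde u$ under $\eta_{x_t}$. A strategy is **plausibly deniable** if its record has a cover story with probability one.

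The cover story may be chosen after the fact. A statistician might still find the record unusual, which motivates a second notion.

**Definition 2.** A strategy is **undetectable** if there is a distribution $\pi$ on $\mathcal U$ under which the following procedure generates the same distribution of records. Draw $\tilde u$ from $\pi$ once, independently of everything else, and in each period take the optimal action for $\tilde u$ under $\eta_{x_t}$. This action is required to be almost surely unique.

An undetectable strategy is plausibly deniable. Moreover, any test of the record that accuses each uninformed type with probability at most $\alpha$ accuses the informed receiver with probability at most $\alpha$.

### 2.3 The Communication Problem

The *gain* of a strategy is $\mathbb E\sum_t[u(a_t,\omega_t)-\max_a\bar u(a,x_t)]$. Let $V_T^{PD}$ and $V_T^{U}$ be the suprema of the gain over secret protocols whose strategies are, respectively, plausibly deniable and undetectable.

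Let $L(a,x)=\max_{a'}\bar u(a',x)-\bar u(a,x)\ge0$. The gain equals $I-\mathbb E D$, where
$$
I=\mathbb E\sum_t\big[u(a_t,\omega_t)-\bar u(a_t,x_t)\big],\qquad D=\sum_tL(a_t,x_t).\tag{1}
$$
The *rent* $I$ comes from correlating actions with states. The *distortion* $D$ is the cost of acting like a receiver with other preferences.

## 3 Secrecy and the Limits of Deniability

### 3.1 Secrecy

With a continuum of baseline messages, secrecy imposes no restriction.

**Lemma 1.** *If every $f(\cdot|\omega)$ is atomless, there is a secret message rule that reveals $\omega_t$ to the receiver in every period. Hence every strategy is induced by a secret protocol.*

The sender does not need to know $u$. He reveals the state, and the receiver decides when she can afford to use it. If the two parties also relabel his message by a fresh private shift in each period, as CKT suggest, his messages become independent of the record.

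### 3.2 A Bound for Every Baseline

Let $\Delta=\max\,[u(a,\omega)-u(a',\omega)-u(a,\omega')+u(a',\omega')]$, with the maximum taken over $a,a',\omega,\omega'$.

**Theorem 1.** *For every baseline structure, every plausibly deniable strategy has rent*
$$
I\le\tfrac12\,\Delta\,nJ\,\log_2(1+J^2T).
$$
*The same bound therefore holds for its gain.*

An action that the observer can predict from the record and the current baseline message earns no rent. Each unpredictable action adds entropy to the record. Since a utility function has finitely many parameters, only polynomially many action sequences have a cover story, so the available entropy is logarithmic.

For the finite baselines studied by CKT, the gain is much smaller.

**Proposition 1.** *If $X$ is finite and $u$ has a unique optimal action after every message, then $V_T^{PD}$ tends to zero exponentially fast.*

The reason is that a receiver who departs from her own best response at some message must repeat the departure whenever that message recurs.

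## 4 The Logarithmic Law and Optimal Strategies

### 4.1 Regular Environments

The choice between actions $j-1$ and $j$ is called *margin* $j$. Define
$$
r_j(\omega)=u(j,\omega)-u(j-1,\omega),\qquad m_j(x)=\langle r_j,\eta_x\rangle,
$$
and let $\underline r_j$ and $\bar r_j$ be the smallest and largest values of $|r_j(\omega)|$.

**Definition 3.** The environment is **regular** if no two actions give the same utility in any state, every action is uniquely optimal under $\eta_x$ with positive probability, and one of the following holds.

1. **Ordered case.** The message $x$ is uniform on $(0,1)$ and $\eta_x$ has full support. For $\omega'>\omega$, the ratio $\eta_x(\omega')/\eta_x(\omega)$ has a continuous, positive derivative.
2. **Rich case.** The posterior has a density that is Lipschitz on the affine hull of $\Delta(\Omega)$ and positive on the interior of $\Delta(\Omega)$. At no belief are two nonadjacent actions both optimal for $u$.

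Uniformity of $x$ is a normalization. Observing a real-valued state with Gaussian noise gives an ordered baseline. Observing the state's indicator vector with standard Gaussian noise gives a rich one. The last condition in the rich case holds whenever $u$ is strictly concave in the action.

The constants in our law depend only on the beliefs at which the receiver is indifferent. Fix a margin $j$ and define a random belief $\xi$ as follows. In the ordered case, $\xi=\eta_{x_j^*}$, where $x_j^*$ is the unique zero of $m_j$. In the rich case, $\xi$ is drawn from the density of posteriors restricted to the hyperplane $\langle r_j,\xi\rangle=0$ and normalized. Draw $\omega$ from $\xi$ and set $R=r_j(\omega)$, so that $\mathbb E[R|\xi]=0$. The possible values of $\xi$ span a Euclidean space $\Theta$ of dimension
$$
d=1\ \text{ in the ordered case},\qquad d=n-1\ \text{ in the rich case}.
$$

**The margin problem.** Independent cases $(s_i,\xi_i,R_i)$, $i\le N$, arrive in turn, with $s_i$ uniform on $[-3,3]$ and independent of $(\xi_i,R_i)$. After seeing case $i$, the receiver chooses $b_i\in\{0,1\}$ and earns $R_ib_i$. Some $\theta$ in the open unit ball $B$ of $\Theta$ must explain all her choices, in the sense that $s_i-\langle\theta,\xi_i\rangle$ is positive when $b_i=1$ and negative when $b_i=0$. Let $F_j(N)$ be the value of this problem, and put
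$$
\kappa_j=\lim_{N\to\infty}F_j(N)/\ln N .
$$

**The Poisson cell.** Cut $\Theta$ by the hyperplanes $\langle\theta,\xi_k\rangle=s_k$, where the $s_k$ form a unit-rate Poisson process on $\mathbb R$ and the $\xi_k$ are independent copies of $\xi$. Let $Z$ be the cell containing the origin. Let $p(s,\xi)$ be the fraction of its volume on which $\langle\theta,\xi\rangle<s$. Let $\varphi_\xi(p)$ be the largest value of $\mathbb E[Rb|\xi]$ over binary $b$ with $\mathbb E[b|\xi]=p$, which is attained by setting $b=1$ on the highest values of $R$. With $\xi$ independent of $Z$, put
$$
\gamma_j=\mathbb E\int_{\mathbb R}\varphi_\xi\big(p(s,\xi)\big)\,ds .
$$

### 4.2 The Logarithmic Law

**Theorem 2.** *In every regular environment the limits $\kappa_j$ exist, and*
$$
\lim_{T\to\infty}\frac{V_T^{PD}}{\ln T}=\frac12\sum_{j=1}^J\kappa_j,\qquad
\lim_{T\to\infty}\frac{V_T^{U}}{\ln T}=\frac12\sum_{j=1}^J\gamma_j .
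$$
*Moreover, $\ \tfrac13\,d\,\underline r_j\le\gamma_j\le\kappa_j\le\tfrac34\,d\,\bar r_j$.*

The order of growth in Theorem 1 is therefore attained, even by strategies that no test of the record can detect. Value increases with $Jd$, the number of parameters that describe the receiver's responses to public information. For given stakes, richer public information gives her more dimensions in which to hide.

#### 4.2.1 Sketch of the Proof of Theorem 2

A cover story at distance $\rho$ from the truth changes the action with probability of order $\rho$, at a cost of order $\rho$ each time. Its distortion is thus of order $T\rho^2$. Since the rent is at most logarithmic, only stories within about $T^{-1/2}$ of the truth are affordable.

These stories disagree in about $\sqrt T$ periods. After rescaling, those periods form the margin problem with $N\approx\sqrt T$, which explains the factor $1/2$. The margin problem reproduces itself at every scale, and a subadditivity argument gives the limit $\kappa_j$.

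Under undetectability, the distribution $\pi$ fixes the probability of each action given the record. The receiver can only decide in which states to take it, and so she earns $\varphi_\xi(p)$. When $\pi$ is locally uniform, the rescaled set of surviving stories converges to $Z$. To show that no other $\pi$ does better, we charge the receiver the prices that support the locally uniform solution. The resulting bound is asymptotically the same for every affordable story.

### 4.3 Ordered Baseline Structures

With an ordered baseline, a cover story assigns a threshold to each margin. The thresholds consistent with the record on margin $j$ form an interval $(\underline x_j,\bar x_j)$. Here $\underline x_j$ is the highest past message followed by an action below $j$, and $\bar x_j$ is the lowest followed by an action at least $j$. Initially they are $0$ and $1$. A period is *open* on margin $j$ if $x_t$ falls in this interval. Otherwise the record dictates the choice on that margin.

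**Theorem 3.** *Suppose the environment is regular and ordered. Let $R_j$ and $R_j'$ be independent copies of $r_j(\omega)$ with $\omega\sim\eta_{x_j^*}$.*

*(i) The constant $\kappa_j$ is the unique positive solution of*
$$
\mathbb E\ln\big(1+e^{R_j/\kappa_j}\big)=1,\tag{2}
$$
*and $\gamma_j=\frac12\mathbb E|R_j-R_j'|$.*

*(ii) $V_T^{PD}=\frac12\sum_j\kappa_j\ln T+O(1)$. The following strategy is optimal up to $O(1)$. The receiver ignores the sender for $\lceil\sqrt T\rceil$ periods. If some interval is then longer than a fixed small constant, she continues to ignore him. Otherwise, in each period that is open on margin $j$, she takes the higher action if and only if*
$$
r_j(\omega_t)+\kappa_j\ln\frac{x_t-\underline x_j}{\bar x_j-x_t}>0 .\tag{3}
$$

*(iii) Under any plausibly deniable strategies with gain $V_T^{PD}-o(\ln T)$, the expected number of open periods after $\sqrt T$ is of order $\ln T$, and the expected number in which the choice departs from (3) is $o(\ln T)$.*

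Rule (3) values an interval of length $w$ at $\kappa_j\ln w$. The receiver declines a tip when following it would leave her too short an interval. Since $x_t$ is nearly uniform on a short interval in every state, the probability of the higher action in an open period with state $\omega$ approaches
$$
\frac{e^{r_j(\omega)/\kappa_j}}{1+e^{r_j(\omega)/\kappa_j}} .
$$
The precision of this logit is fixed by (2).

**Example 1.** An asset pays $\omega\in\{-1,1\}$, and the low payoff is more likely. The investor can buy it or abstain, and the public sees $\omega$ with Gaussian noise. Then $R=\pm1$ with equal probabilities, so (2) reads $2\cosh(1/(2\kappa))=e$. Hence $\kappa\approx0.607$ and $\gamma=1/2$. Deniable tips are worth about $0.30\ln T$, and undetectable tips about $0.25\ln T$. Under (3) she follows her tip in about 84% of open periods. None of these numbers depends on the precision of the public signal.

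The solution also measures the effect of a cooling-off period.

**Corollary 1.** *In a regular ordered environment, suppose the receiver must best respond to the baseline message alone in the first $N\le T$ periods. Then the value of plausibly deniable communication is $\sum_j\kappa_j\ln\big(T/\max\{N,\sqrt T\}\big)+O(1)$, uniformly in $N$.*

A cooling-off period shorter than $\sqrt T$ thus costs the receiver only a bounded amount.

## 5 Discussions

### 5.1 Relation to the One-Shot Model

In CKT the receiver best responds to her current information, and the sender secures deniability by limiting what she learns. Such protocols are among those we allow, so our upper bounds apply to them. Our lower bounds need a receiver who keeps to her story. In Example 1, an investor who has bought at some $x<x^*$ must afterwards buy throughout $(x,x^*)$. No information makes a myopic investor do so with probability one, because her posteriors average to a belief at which buying loses money. She could therefore use a tip only in the last period.

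### 5.2 Modeling Assumptions

**On unique optimality.** CKT allow the rationalizing utility to have ties. Over many periods, a receiver could then claim that two actions on the same side of the default are identical, and choose freely between them forever. Definition 1 excludes this.

**On tolerance.** Suppose the observer forgives $k$ unexplained actions. The number of acceptable action sequences grows by a factor of at most $(1+JT)^k$. The proof of Theorem 1 then adds only $\frac12\Delta k\log_2(1+JT)$ to the bound.

**On foresight.** It matters that nobody sees the future. With an ordered baseline, a receiver who knew all states and messages in advance could pick the better of the thresholds $x_j^*$ and $x_j^*+T^{-1/3}$. Their payoff difference has mean and standard deviation of order $T^{1/3}$, so the central limit theorem gives a gain of at least that order. This is the cube-root effect of Kim and Pollard (1990).

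## 6 Conclusion

Uncertainty about preferences lets an informed agent pass as uninformed, but her own record uses that uncertainty up. In regular environments, each parameter of her cover story supports a gain proportional to $\ln T$, and with an ordered baseline we know how she should spend it.

Three questions remain open. For rich baselines we have a formula for $\gamma_j$, but only a limit and bounds for $\kappa_j$. For continuous baselines that are neither ordered nor rich we prove only the upper bound. Finally, undetectability here concerns an observer who does not see the states, and ex post disclosure would give that observer further tests.

# Appendix

Throughout, $c$ and $C$ are positive constants that depend only on the environment and may change from line to line.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

By Lyapunov's theorem, the range of an atomless vector measure is convex. So $X$ can be partitioned into $n$ sets, each of probability $1/n$ in every state. Let $k(x)$ be the index of the set containing $x$. In the $i$th state the sender announces $y=i+k(x)$ modulo $n$. This is Shannon's one-time pad: $y$ is uniform in every state, and $(x,y)$ reveals $i$. Independence across periods gives secrecy of the whole sequence. ∎

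### A.2 Proof of Theorem 1

Superscripts denote histories. Let $\hat a_t$ be the most likely value of $a_t$ given $(x^t,a^{t-1})$. Given these variables, $\omega_t$ has law $\eta_{x_t}$, so $\mathbb E[u(\hat a_t,\omega_t)-\bar u(\hat a_t,x_t)]=0$. Subtracting this from (1) gives $I\le\Delta\sum_t\Pr(a_t\ne\hat a_t)$.

A distribution with largest probability $q$ has entropy at least $2(1-q)$ bits. For $q\ge\frac12$ this follows from concavity of the binary entropy, and for $q\le\frac12$ from $-\log_2q\ge2(1-q)$. Future messages are independent of $(x^t,a^t)$. Hence, with entropy in bits,
$$
2\sum_t\Pr(a_t\ne\hat a_t)\le\sum_tH(a_t|x^T,a^{t-1})=H(a^T|x^T).
$$

Fix $x^T$ and normalize $\tilde u(0,\cdot)=0$, so that $\tilde u\in\mathbb R^{nJ}$. Indifference between two actions at some $x_t$ defines one of at most $J^2T$ hyperplanes. They create at most $(1+J^2T)^{nJ}$ open regions, and each region determines an action sequence. Unique optimality is an open condition, so every sequence with a cover story arises in this way. Thus $H(a^T|x^T)\le nJ\log_2(1+J^2T)$. ∎

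The same bound applies to the conditional rent after any stopping time, since the continuation is again plausibly deniable.

### A.3 Proof of Proposition 1

The action at a message $x$ is fixed when $x$ first occurs, say in period $t$. If it is the baseline optimum, $x$ contributes no gain. Otherwise $x$ contributes at most $C-c(T-t)$ in conditional expectation. This is positive only if $x$ has not occurred by period $T-C/c$, an event of exponentially small probability. ∎

## B Proofs for Section 4

Put $b_{jt}=\mathbf 1\{a_t\ge j\}$ and $\varepsilon_{jt}=r_j(\omega_t)-m_j(x_t)$. Then $I=\sum_j\mathbb E\sum_t\varepsilon_{jt}b_{jt}$. We drop $j$ when the margin is fixed.

### B.1 Local Coordinates

**Ordered case.** Let $\tilde r$ be a single-crossing payoff difference with a positive entry, and let $\omega_0$ be the lowest state where it is positive. Term by term, $\langle\tilde r,\eta_x\rangle/\eta_x(\omega_0)$ is nondecreasing in $x$. Its derivative is positive if $\tilde r$ also has a negative entry.

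It follows that the uniquely optimal actions of any $\tilde u\in\mathcal U$ are nondecreasing in $x$. It also follows that $m_j$ has a single zero $x_j^*$, with $m_j'(x_j^*)>0$. Since each action is uniquely optimal somewhere, $x_1^*<\dots<x_J^*$. Set
$$
s_j=x-x_j^*,\qquad\xi_j=\eta_{x_j^*},\qquad r_j^\theta=r_j-m_j\big(x_j^*+\langle\theta,\xi_j\rangle\big)\mathbf 1 .
$$

**Rich case.** Consider any utility, with increments $\tilde r_j$, for which every action is uniquely optimal at some belief and nonadjacent actions are never both optimal. Let $P^+$ and $P^-$ be the closed sets of beliefs where some action at least $j$, respectively below $j$, is optimal. They cover the simplex and meet only where $\langle\tilde r_j,\eta\rangle=0$. The set where $\langle\tilde r_j,\eta\rangle>0$ is connected and contains a belief where $j$ is uniquely optimal, so it lies in $P^+\setminus P^-$. The opposite side is symmetric, and points of the hyperplane are limits from both sides. Hence
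$$
\langle\tilde r_j,\eta\rangle>0\text{ on }P^+\setminus P^-,\qquad
\langle\tilde r_j,\eta\rangle<0\text{ on }P^-\setminus P^+,\qquad
\langle\tilde r_j,\eta\rangle=0\text{ on }P^+\cap P^- .\tag{4}
$$
In particular, the indifference sets of different margins of $u$ are disjoint.

Choose $v_j$ with coordinates summing to zero and $\langle r_j,v_j\rangle=1$. Set
$$
s_j=m_j(x),\qquad\xi_j=\eta_x-s_jv_j\in\Theta=r_j^\perp .
$$
These are linear coordinates for $\eta_x$. Define $r_j^\theta$ by $\langle r_j^\theta,\eta_x\rangle=s_j-\langle\theta,\xi_j\rangle$. Every vector near $r_j$ is a positive multiple of some $r_j^\theta$ with $\theta$ small.

**Both cases.** We have $L(a,x)=\sum_j|m_j(x)|$, where the sum is over margins with $\mathbf 1\{a\ge j\}\ne\mathbf 1\{s_j>0\}$. Say that $(\theta_j)_j$ *explains* action $a$ at $x$ if $s_j-\langle\theta_j,\xi_j\rangle$ is positive for $j\le a$ and negative for $j>a$. A utility is *$\rho$-near* if some $(\theta_j)_j$ with all $|\theta_j|<\rho$ explains its optimal action wherever that action is unique. Let $E_\delta(\tilde u)$ be the set of messages at which $\tilde u$ does not have a unique optimal action $a$ with $L(a,x)<\delta$.

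**Lemma B.1.** *There is $\rho_0\in(0,1)$ such that the following hold for all $\rho\le\rho_0$. Call a message close on margin $j$ if $|s_j|<3\rho$.*

*(a) A message is close on margin $j$ with probability between $c\rho$ and $C\rho$, and is close on at most one margin. Conditional on closeness, the law of $(s_j/\rho,\xi_j,r_j(\omega))$ is within $C\rho$ in total variation of the law of a case in the margin problem.*

*(b) On close messages, $|\xi_j|\le1$ and $c|s_j|\le|m_j|\le C|s_j|$. There the law of $(s_j,\xi_j)$ dominates $c\,ds\otimes\nu_0$, for a fixed probability $\nu_0$ whose support spans $\Theta$. The hyperplane $\langle\theta,\xi_j\rangle=s_j$ meets a given convex set $K\subseteq\rho B$ only at close messages, and with probability at most $C\operatorname{diam}K$.*

*(c) For every $(\theta_j)_j$ with all $|\theta_j|<\rho$, some utility in $\mathcal U$ makes each action explained by $(\theta_j)_j$ uniquely optimal.*

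*(d) If $\tilde u\in\mathcal U$ is not $\rho$-near, then $\Pr(E_{c\rho}(\tilde u))\ge c\rho$.*

*Proof.* (a) and (b). In the ordered case, $s_j$ is uniform and $\eta_x$ is locally Lipschitz, which gives the claims. In the rich case, the joint density of $(s_j,\xi_j,\omega)$ is Lipschitz with compact support. Take $\nu_0$ uniform on a small ball in the relative interior of the indifference set. The indifference sets are compact and disjoint. They contain no vertex of the simplex, so $|\xi_j|\le1$ near them.

(c) Take the utility with increments $r_j^{\theta_j}$. For small $\rho_0$ it ranks actions as $u$ does in every state and has the same default, so it belongs to $\mathcal U$. Its expected increment on margin $j$ has the sign of $s_j-\langle\theta_j,\xi_j\rangle$.

(d) Suppose first that the unique optima of $\tilde u$ are explained by some $(\theta_j)_j$. Then $|\theta_j|\ge\rho$ for some $j$. Since the support of $\nu_0$ spans $\Theta$, we have $|\langle\theta_j,\xi\rangle|\ge c\rho$ with $\nu_0$-probability at least $c$. For these $\xi$, take $s_j$ of the same sign as $\langle\theta_j,\xi\rangle$, with $c\rho/2<|s_j|<c\rho$. At such messages any unique optimum of $\tilde u$ is wrong on margin $j$, and (b) gives the claim. In the ordered case this covers every $\tilde u$, because its unique optima are monotone and each occurs on an open set.

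In the rich case it remains to show that $\Pr(E_c(\tilde u))\ge c$ when $\tilde u$ is not $\rho_0$-near. If this fails, there are such utilities $\tilde u^k$ with $\Pr(E_{1/k}(\tilde u^k))\to0$. For each action, the convex set of beliefs where it is optimal for $\tilde u^k$ then converges, in volume of symmetric difference, to the corresponding set for $u$. For convex bodies with nonempty interior this implies Hausdorff convergence (Shephard and Webster, 1965). So for large $k$ each action is uniquely optimal somewhere, nonadjacent actions are never both optimal, and (4) applies.

Any limit of $\tilde r_j^k/|\tilde r_j^k|$ is nonnegative at beliefs with $\langle r_j,\eta\rangle>0$ and nonpositive at beliefs with $\langle r_j,\eta\rangle<0$. It therefore equals $r_j/|r_j|$. Thus $\tilde u^k$ is eventually $\rho_0$-near, a contradiction. ∎

### B.2 The Surviving Cover Stories

Fix a margin and a nonanticipating binary sequence $(b_t)$. Let $K_0=\rho B$ with $\rho\le\rho_0$, and define the open convex sets
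$$
K_t=\{\theta\in K_0:(2b_i-1)(s_i-\langle\theta,\xi_i\rangle)>0\text{ for all }i\le t\}.
$$
Period $t$ is *open* if its hyperplane meets $K_{t-1}$. If it is not open and $K_{t-1}\neq\emptyset$, exactly one value of $b_t$ keeps $K_t$ nonempty. This *forced* value earns zero expected rent. We use the same terms in the margin problem, with $K_0=B$. We set $\operatorname{diam}\emptyset=0$.

**Lemma B.2.** *In both problems, $\Pr(t\operatorname{diam}K_t>z)\le Ce^{-cz}$. For $1\le t_1\le t_2$, the expected number of open periods in $(t_1,t_2]$ is at most $C(1+\ln(t_2/t_1))$. The number of open periods up to $T$ has second moment $O(\ln^2T)$.*

*Proof.* By compactness, there are finitely many sets of pairs $(s,\xi)$, each of positive $ds\otimes\nu_0$ measure and with $|s|\le1$, that have the following property. Any two points of $\bar B$ at distance at least $\frac12$ are strictly separated by every hyperplane in one of the sets.

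Suppose $\operatorname{diam}K\le\delta\le\operatorname{diam}K_0$ and $\theta_0\in K$. Transform these sets by $s\mapsto\langle\theta_0,\xi\rangle+\delta s$. Each is then hit with probability at least $c\delta$ per period. Once all have been hit, the diameter is at most $\delta/2$, whatever the choices. So the diameter remains above $\delta/2$ after $h$ periods with probability at most $Ce^{-c\delta h}$.

Now take $\delta=2^{-q}\operatorname{diam}K_0$. For $k=q,\dots,1$, allot $\lfloor tk2^{-k-1}\rfloor$ periods to the passage from $2^k\delta$ to $2^{k-1}\delta$. These allotments sum to at most $t$. Hence $\Pr(\operatorname{diam}K_t>\delta)\le C\sum_{k\ge1}e^{-c\delta tk}$, which gives the first claim.

Period $t+1$ is open with probability at most $C\,\mathbb E\operatorname{diam}K_t\le C/t$, which gives the second. The argument can be restarted after any history. Each open period is therefore followed by $O(\ln T)$ others in conditional expectation, which gives the third. ∎

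### B.3 The Margin Problem

**Lemma B.3.** *The limit $\kappa$ exists, and $\kappa\le d\bar r/(2\ln2)<\frac34d\bar r$.*

*Proof.* The argument for Theorem 1 gives $F(N)\le\frac12\bar r\,d\log_2(N+1)$, since $N$ hyperplanes create at most $(N+1)^d$ regions. Also $F$ is nondecreasing, because following a fixed $\theta$ earns zero.

Fix a large $M$, and put $\delta=(\ln^2M)/M$ and $\lambda=M/\ln^3M$. By Lemma B.2, with probability tending to one as $M\to\infty$, the set $K_M$ lies in $\theta_0+\delta B$ for some $\theta_0\in K_M$. Later cases are then forced unless $|s-\langle\theta_0,\xi\rangle|<3\delta$, which has probability $\delta$. Conditional on which cases satisfy this inequality, they form a rescaled margin problem. By Markov's inequality, their number exceeds $N/\lambda$ with probability at most $1/\ln M$. In every event the continuation is worth at most $F(N)$. Thus, for some $\epsilon_M\to0$ and all $N$,
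$$
F(N)\le F(M)+(1-\epsilon_M)F(\lfloor N/\lambda\rfloor)+\epsilon_MF(N).
$$
Rearranging and iterating gives
$$
\limsup_N\frac{F(N)}{\ln N}\le\frac{F(M)}{(1-\epsilon_M)\ln\lambda}.
$$
Since $\ln\lambda\sim\ln M$, taking the lower limit in $M$ completes the proof. ∎

Let $p_i$ be the fraction of the volume of $K_{i-1}$ on which $\langle\theta,\xi_i\rangle<s_i$. For bounded measurable $g$, define
$$
\Gamma(g)=\mathbb E\int_{\{s\,:\,0<p(s,\xi)<1\}}g\big(p(s,\xi),\mathbf 1\{s>0\},\xi\big)\,ds .
$$
Since $\varphi_\xi(0)=\varphi_\xi(1)=0$, we have $\gamma=\Gamma(\varphi)$.

**Lemma B.4.** *If the choices follow a fixed $\theta\in B$, then*
$$
\mathbb E\sum_{i\le N\text{ open}}g(p_i,b_i,\xi_i)=(\Gamma(g)+o(1))\ln N,
$$
*uniformly on compact subsets of $B$. The same holds if $\theta$ is drawn uniformly from $B$. Moreover $\Gamma(g)=\Gamma(\bar g)$, where $\bar g=p\,g(p,1,\xi)+(1-p)\,g(p,0,\xi)$.*

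*Proof.* Consider the points $\big(\frac i6(s_k-\langle\theta,\xi_k\rangle),\xi_k\big)$ for $k\le i$. On every bounded window they converge in total variation to the Poisson process that defines $Z$. By convexity and Lemma B.2, $\frac i6(K_i-\theta)$ then converges in total variation to $Z$, uniformly for $\theta$ away from the boundary of $B$.

After the same change of variable in $s$, the expected contribution of case $i+1$ is $1/i$ times the expression defining $\Gamma(g)$, with this rescaled cell in place of $Z$. The integral is at most $\sup|g|$ times the diameter of the cell, so it is uniformly integrable. The contribution is therefore $(\Gamma(g)+o(1))/i$. Summing gives the first claim. Dominated convergence, using Lemma B.2, gives the second.

When $\theta$ is uniform, $b_i=1$ has probability $p_i$ given the past and $(s_i,\xi_i)$. So $g$ and $\bar g$ have equal expected sums, which gives the third claim. ∎

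**Lemma B.5.** $\frac13d\,\underline r\le\gamma\le\kappa$.

*Proof.* Let the receiver choose $b_i=1$ with conditional probability $p_i$, on the highest values of $R_i$. Then $(s_i,\xi_i,b_i)_i$ has the same law as under a uniform $\theta$, and she earns $\mathbb E\sum_i\varphi_{\xi_i}(p_i)$. By Lemma B.4, $\gamma\le\kappa$.

Let $h(p)$ be the binary entropy in nats. Under a uniform $\theta$,
$$
\mathbb E\sum_{i\le N}h(p_i)=\mathbb E\ln\frac{\operatorname{vol}B}{\operatorname{vol}K_N}\ge-d\ln\mathbb E\operatorname{diam}K_N\ge d\ln N-C.
$$
Hence $\Gamma(h)\ge d$.

Fix $Z$ and $\xi$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so both $p(s,\xi)$ and $1-p(s,\xi)$ are log-concave in $s$. On either side of the median we can therefore write $\min\{p,1-p\}=\frac12e^{-W(z)}$, where $z$ is the distance from the median, $W$ is convex, and $W(0)=0$. Since $W(z)\le zW'(z)$, integration by parts gives $\int We^{-W}\le\int e^{-W}$. Using $h(q)\le q(1+\ln(1/q))$, we obtain
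$$
\int h(p)\,ds\le(2+\ln2)\int\min\{p,1-p\}\,ds .
$$

Finally, $\varphi_\xi(p)\ge\underline r\min\{p,1-p\}$. Indeed, if $p\le\Pr(R>0|\xi)$, then $\varphi_\xi(p)\ge\underline r\,p$. Otherwise $b=0$ only where $R<0$, and $\mathbb E[R|\xi]=0$ gives $\varphi_\xi(p)\ge\underline r(1-p)$. Thus $\gamma\ge d\,\underline r/(2+\ln2)$. ∎

### B.4 Proof of Theorem 2

Lemmas B.3 and B.5 give the existence of $\kappa_j$ and the bounds. It remains to compute the two limits.

**Step 1: Transfer to the margin problem.** Fix a margin, and take $K_0=\rho B$ with $T^{-1/2}\le\rho\le2T^{-1/2}\ln^2T$. Let $T'=\lfloor T/\ln^6T\rfloor$, and let $N$ be the number of close periods up to $T'$. It is binomial with mean $T^{1/2+o(1)}$. It lies within a factor two of its mean, except with probability smaller than any power of $1/T$.

By Lemma B.1(a), we can couple the close periods with i.i.d. cases of the margin problem, one period at a time, so that some mismatch occurs by $T'$ with probability $O(T'\rho^2)=O(\ln^{-2}T)$. These cases are independent of the dates of close periods and of the data in other periods. A rule in either problem thus gives a randomized rule in the other: copy it until the first mismatch, and then follow a fixed surviving $\theta$.

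Consider any sum of uniformly bounded terms over open periods. By Lemma B.2:

- discarding the periods after $T'$ changes its expectation by $O(\ln\ln T)$;
- mismatches change it by $O(1)$, by the Cauchy–Schwarz inequality;
- altering each term by $O(\rho)$, as in replacing $\varepsilon_t$ by $r(\omega_t)$, changes it by $o(1)$.

Such a sum therefore has the same expectation, up to $o(\ln T)$, as in the margin problem with $T^{1/2+o(1)}$ cases. In particular, over rules that keep $K_T$ nonempty,
$$
\sup\ \mathbb E\sum_{t\text{ open}}\varepsilon_tb_t=\big(\tfrac12\kappa+o(1)\big)\ln T.\tag{5}
$$
For the upper bound in (5), condition on the dates of close periods. For the lower bound, use a nearly optimal rule for $\lfloor\mathbb EN/2\rfloor$ cases and then follow a fixed $\theta$.

**Step 2: Lower bounds.** Take $\rho=T^{-1/2}$. Run a nearly optimal rule from (5) on each margin, and set $a_t=\sum_jb_{jt}$. At most one margin is close in any period, so $b_{jt}=\mathbf 1\{a_t\ge j\}$. By Lemma B.1(c), the record has a cover story. Distortion arises only in close periods, so $\mathbb ED\le CT\rho^2=C$. Together with Lemma 1, this gives the lower bound for $V_T^{PD}$.

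For $V_T^U$, let $\pi$ draw the $\theta_j$ independently and uniformly from $\rho B$. Given a record, they remain independent and uniform on the sets $K_{j,t}$. In an open period, let the informed receiver take the higher action with conditional probability $p_t$, in the states where $r_j$ is highest. By induction on $t$, her record has the law generated by $\pi$.

In an open period without a mismatch, her conditional rent is $\varphi_{\xi_t}(p_t)+O(\rho)$. Step 1 and Lemma B.4 give a total rent of $(\frac12\sum_j\gamma_j+o(1))\ln T$. Again $\mathbb ED\le C$.

**Step 3: Upper bound under plausible deniability.** Take $\rho=T^{-1/2}\ln^2T$ and $K_{j,0}=2\rho B$. Consider a plausibly deniable strategy with nonnegative gain. By Theorem 1, $\mathbb ED\le I\le C\ln T$. Let $\tau$ be the first period in which some $K_{j,t}$ is empty, with $\tau=\infty$ if there is none.

We use the relative deviation inequality of Vapnik and Chervonenkis, in the form given by Anthony and Shawe-Taylor (1993). If a class of events induces at most $S$ subsets of any $2T$ points, and $P_T$ is the empirical measure of $T$ i.i.d. draws from $P$, then
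$$
\Pr\Big(P(E)-P_T(E)>\epsilon\sqrt{P(E)}\ \text{ for some }E\Big)\le4Se^{-T\epsilon^2/4}.
$$
For the events $E_{c\rho}(\tilde u)$, the number $S$ is polynomial in $T$, because membership is determined by the signs of $O(T)$ linear forms in $\tilde u$. Take $\epsilon=\frac12\sqrt{c\rho}$. Then, with probability $1-O(1/T)$, every such event of probability at least $c\rho$ contains at least $cT\rho/2$ of the messages.

If $\tau\le T$, the cover story is not $\rho$-near. Outside the exceptional event, Lemma B.1(d) then gives $D\ge cT\rho^2=c\ln^4T$. Markov's inequality yields $\Pr(\tau\le T)=O(\ln^{-3}T)$.

By Theorem 1, the rent after $\tau$ is at most $\Pr(\tau\le T)\,C\ln T=o(1)$. Up to $\tau$, choices in periods that are not open are forced, except in period $\tau$ itself, and this exception contributes $o(1)$. Hence
$$
I\le\sum_j\mathbb E\sum_{\substack{t\le\tau\wedge T\\ \text{open on }j}}\varepsilon_{jt}b_{jt}+o(1).\tag{6}
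$$
The $j$th term is the rent of a rule that keeps $K_{j,T}$ nonempty: copy $b_{jt}$ in open periods up to $\tau$, make the forced choices, and afterwards follow a fixed $\theta$. So (5) gives the upper bound for $V_T^{PD}$.

**Step 4: Upper bound under undetectability.** Suppose the strategy in Step 3 is undetectable, with distribution $\pi$. By Lemma B.1(d), a type that is not $\rho$-near has expected distortion at least $cT\rho^2$. Such types therefore have $\pi$-probability $O(\ln^{-3}T)$.

For $0<p<1$, choose $z=z_\xi(p)$ measurably with $\Pr(R>z|\xi)\le p\le\Pr(R\ge z|\xi)$. Set $z=0$ if $\xi$ is not a belief. Define
$$
g(p,b,\xi)=\mathbb E[(R-z)^+|\xi]+zb .
$$
Then $\bar g=\varphi_\xi(p)$, so $\Gamma(g)=\gamma$ by Lemma B.4. With $z_t=z_{\xi_t}(p_t)$, bound each term of (6) by
$$
\varepsilon_tb_t\le(\varepsilon_t-z_t)^++z_tb_t .
$$
Given the earlier record and $x_t$, the state has law $\eta_{x_t}$ under every strategy. The expectation of the resulting sum thus depends only on the law of the record, and we may compute it for an uninformed receiver drawn from $\pi$.

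For a $\rho$-near type we have $\tau=\infty$, and her rescaled parameter lies in $\frac12B$. By Step 1 and Lemma B.4, her sum on margin $j$ has expectation $(\frac12\gamma_j+o(1))\ln T$, uniformly over such types. For any other type it is $O(\ln T)$ by Lemma B.2. Averaging over $\pi$ gives $I\le(\frac12\sum_j\gamma_j+o(1))\ln T$. ∎

### B.5 Proofs of Theorem 3 and Corollary 1

A record with a cover story is monotone. Its gain is the sum over margins of $\mathbb E\sum_tr(\omega_t)(b_t-\mathbf 1\{x_t>x^*\})$. Fix a margin. Let $w_t$ be the length of the interval $(\underline x,\bar x)$ after period $t$, and let $\delta_t$ be its distance from $x^*$, which is nondecreasing. Write $\mathbb E_t$ for expectation given the history through $t$.

The function $\lambda\mapsto\mathbb E\ln(1+e^{\lambda R})$ is strictly convex and unbounded on $[0,\infty)$, with value $\ln2$ and slope zero at the origin. So (2) has a unique positive solution, which we denote by $k$.

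**Step 1: The length of the interval.** The next period is open with probability $w_t$. The longer of the two resulting pieces has mean relative length $3/4$. So under any plausibly deniable strategy, $\mathbb E_tw_{t+1}\le w_t-w_t^2/4$. Summing gives $\sum_t\mathbb Ew_t^2\le4$, and Jensen's inequality gives $\mathbb Ew_t\le4/t$.

The length can first fall below $z$ only when a message lands within $z$ of an endpoint, inside the interval. Hence $\Pr(w_t<z)\le2zt$. These bounds imply, uniformly over strategies,
$$
\mathbb E\ln w_t=-\ln t+O(1).\tag{7}
$$

**Step 2: One period.** In an open period, $U=(x-\underline x)/w_t$ is uniform. The higher action keeps the fraction $U$ of the interval, and the lower action keeps $1-U$. Thus
$$
r(\omega)b+k\ln\frac{w_{t+1}}{w_t}\le\max\{r(\omega)+k\ln U,\ k\ln(1-U)\},\tag{8}
$$
with equality under rule (3) with constant $k$. For every real $y$,
$$
\int_0^1\max\{y+\ln U,\ \ln(1-U)\}\,dU=\ln(1+e^y)-1,
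$$
because both sides have derivative $e^y/(1+e^y)$ and tend to $-1$ as $y\to-\infty$. By (2), the right side of (8) would have mean zero if $\omega$ were drawn from $\eta_{x^*}$. It varies by at most $2\bar r$ across states, so drawing $\omega$ from $\eta_x$ changes its mean by $O(\delta_t+w_t)$.

The benchmark term $r(\omega)\mathbf 1\{x>x^*\}$ also has mean $O(\delta_t+w_t)$ in an open period. Messages between $x^*$ and the interval force the wrong choice, at an expected cost between $c\delta_t^2$ and $C\delta_t^2$. Let $G_{t+1}$ be the gain in period $t+1$. Then
$$
\mathbb E_t\Big[G_{t+1}+k\ln\frac{w_{t+1}}{w_t}\Big]\le-2c_0\delta_t^2+Cw_t(\delta_t+w_t)\le-c_0\delta_t^2+Cw_t^2\tag{9}
$$
for some $c_0>0$. Under rule (3), the left side is at least $-C(\delta_t+w_t)^2$.

In the margin problem these error terms are absent, and Step 1 holds with other constants. Hence $F(N)=k\ln N+O(1)$, and $\kappa=k$.

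**Step 3: Upper bound.** Let $N=\lceil\sqrt T\rceil$. By (7) and (9), the gain after period $N$ is at most
$$
\kappa\ln(T/N)+O(1)-c_0(T-N)\,\mathbb E\delta_N^2 .\tag{10}
$$
Up to period $N$, the choice can differ from the benchmark only if $|x_t-x^*|\le\delta_N$. The number of such periods is at most $(1+N\delta_N)^{3/2}Q$, where
$$
Q=\sum_{t\le N}(1+N|x_t-x^*|)^{-3/2}.
$$
The variable $Q$ is a sum of independent terms in $[0,1]$ with $\mathbb EQ\le4$, so $\mathbb EQ^4\le C$. By Young's inequality, for any $\epsilon>0$ the gain up to period $N$ is at most $\epsilon N^2\mathbb E\delta_N^2+C_\epsilon$. For small $\epsilon$ and large $T$, the last term of (10) absorbs the first of these terms. The total gain on the margin is at most $\frac12\kappa\ln T+O(1)$.

**Step 4: Lower bound.** After $N$ periods of uninformed play, the interval contains $x^*$ and $\mathbb Ew_N^2=O(N^{-2})$. Thereafter $\delta_t+w_t\le w_N$. By Step 2 and (7), rule (3) earns at least
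$$
\kappa\ln(T/N)-O(1)-CT\,\mathbb Ew_N^2=\tfrac12\kappa\ln T-O(1).
$$
When all intervals are shorter than a suitable constant, they are disjoint and Lemma B.1(c) supplies a cover story. The opposite event has probability at most $Ce^{-cN}$, so ignoring the sender there costs $o(1)$. This proves (ii).

For $N\ge\sqrt T$, the bound (10) and the calculation just made prove Corollary 1. For smaller $N$, the strategy in (ii) already satisfies the restriction.

**Step 5: Part (iii).** By Step 1, $c/t\le\mathbb Ew_t\le4/t$, so the expected number of open periods after $\sqrt T$ is of order $\ln T$. A departure from (3) creates slack $|r(\omega)+\kappa\ln\frac U{1-U}|$ in (8), and the expected total slack is subtracted from (10). For the strategies in (iii) it is therefore $o(\ln T)$. The expected number of open periods in which this quantity is below $\epsilon$ is at most $C\epsilon\ln T$. The expected number of departures is thus at most $C\epsilon\ln T+o(\ln T)/\epsilon$, for every $\epsilon>0$.

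**Step 6: The formula for $\gamma$.** When $d=1$, the values of $s$ that cut $Z$ form an interval of mean length $2$, on which $p$ is linear. Let $q$ be the quantile function of $R$, so that $\varphi(p)=\int_{1-p}^1q$. Since $\mathbb ER=0$,
$$
\gamma=2\int_0^1\varphi(p)\,dp=2\int_0^1z\,q(z)\,dz=\mathbb E\max\{R,R'\}=\tfrac12\mathbb E|R-R'| .\qquad∎
$$
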